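# Starting from the Record: Global Convergence of EM for Offline Reinforcement Learning with Hidden Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation with misrecorded actions requires nuisance functions that condition on an unobserved action. Bian, Zhou and Cui (2026) fit them by expectation–maximization (EM), and the guarantees for their LURE estimator assume that this nonconvex iteration finds the truth. We ask whether it does. We consider finite state spaces, and reduce bounded rewards to binary ones without changing any policy value. With two actions, every stationary point of the population likelihood, including those on the boundary, either is the truth up to labels or fits the independence model. Started from any softened copy of the recorded action, EM converges to the truth with correct labels at every state, however weak the record and the action effects are. With high probability its sample version converges to the global maximum likelihood estimator, which supplies the rates that LURE assumes. With three actions the conclusion fails. Even when misclassification is arbitrarily rare, EM can converge to the fit that ignores it, and LURE is then inconsistent.

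## 1 Introduction

Offline reinforcement learning (RL) uses logged trajectories to compare policies that have not been deployed. Its basic task is off-policy evaluation (OPE), for which doubly robust methods combine an estimated $Q$-function with an estimated density ratio (Kallus and Uehara, 2022). Both ingredients are indexed by the action, so errors in the recorded action bias both.

Bian et al. (2026) address this problem by treating the true action as hidden. Building on Hu (2008) and Zhou and Tchetgen Tchetgen (2024), they use the record, the reward and the next state as three conditionally independent measurements of it. Their estimator, LURE, is asymptotically normal when its nuisance functions converge faster than $n^{-1/4}$. All of these functions derive from one run of EM (Dempster et al., 1977), whose initialization is unspecified and whose convergence is not analyzed. A bad run can spoil every nuisance function at once, and multiple robustness then gives no protection.

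The setting suggests a starting point: trust the record, but not completely. Does EM then discover the true actions, or can it settle on confirming the record?

Existing theory does not answer this question. At each state, the algorithm fits a latent class model. Such models are identifiable (Allman et al., 2009), but their likelihoods can have several local maxima and many boundary fixed points (Fienberg et al., 2007; Kubjas et al., 2015). General results for EM give stationarity (Wu, 1983) or local convergence (Balakrishnan et al., 2017). Guarantees for discrete mixtures typically use a spectral or pre-trained start (Zhang et al., 2016; Daskalakis et al., 2018). Global results mostly concern Gaussian mixtures (Xu et al., 2016; Daskalakis et al., 2017; see arXiv:2612.34252 for recent work with free weights). Jin et al. (2016) exhibit bad local maxima with three Gaussian components.

Three papers are closest to ours. Dagan et al. (2022) prove global convergence for Gaussian models with one latent variable, where the fixed-point equations reduce to a quadratic system. Zhang et al. (2019) study how EM leaves the one-cluster region of a two-component Bernoulli mixture. Allman et al. (2019) solve the likelihood problem exactly for $2\times2\times2$ tables. That model has as many parameters as the table has degrees of freedom, which is no longer true once the next state takes three or more values.

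***Challenges and contributions.*** Two obstacles arise. The likelihood equations do not reduce to matching the table, and a spurious solution could lie on any of exponentially many faces of the parameter space. We overcome both by ordering next states according to the evidence they carry about the action. First, we classify the stationary points for two actions and any number of states. Second, we prove that EM started from the record converges to the truth, and we transfer this to finite samples and to LURE. Finally, we show that two actions cannot be replaced by three. To our knowledge, this is the first global convergence theorem for EM in the two-class model for $m\times2\times2$ tables. It requires no symmetry, known weights, or minimum signal strength.

***Organization.*** Section 2 recalls the model and LURE. Section 3 studies the likelihood, Section 4 states the algorithm, and Section 5 gives its guarantees. Section 6 treats three actions, and Section 7 discusses limitations. Proofs are in the Appendix.

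## 2 Preliminaries

Consider a Markov decision process (MDP) with finite state space $\mathcal S$, actions $\{0,1\}$, rewards in $[0,1]$, discount factor $\gamma$, and a known initial distribution. The target is $V(\pi)=\mathbb E^\pi\sum_{t\ge1}\gamma^{t-1}R_t$.

The data are $N$ independent, identically distributed trajectories of $T$ transitions $(S,\widetilde A,R,S')$. We keep $T$ fixed, write $n=NT$, and suppose that every state is visited with positive probability. The hidden action $A$ is drawn from a behavior policy $b^*(\cdot\mid S)$. Given the past and $(S,A)$, the next state $S'$, the reward $R$ and the record $\widetilde A$ are independent, with laws depending only on $(S,A)$. Write $q^*$ and $\mu^*$ for the laws of $S'$ and $\widetilde A$.

The nuisance functions are the conditional means $\theta_R,\theta_{\widetilde A},\theta_{S'}$ of $R$, $\widetilde A$ and a known feature $l(S')$ given $(S,A)$, the action-value function $Q^\pi$, and the ratio $\omega$ of the discounted visitation law of $\pi$ to the law of $(S,A)$ in the data. With $\widehat V^\pi(s)=\sum_a\pi(a\mid s)\widehat Q^\pi(s,a)$, LURE adds to the plug-in value the sample mean of

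$$
\frac1{1-\gamma}\sum_a\widehat\omega(S,a)\,\widehat w^{\widetilde A}_a\Big[\widehat w^{S'}_a\{R-\widehat\theta_R(S,a)\}+\widehat w^R_a\{\widehat\theta_R(S,a)+\gamma\widehat V^\pi(S')-\widehat Q^\pi(S,a)\}\Big].\tag{1}
$$

Here $\widehat w_a^X$ is a function of $(S,X)$ whose fitted mean given $(S,A)$ is $\mathbb 1(A=a)$. For example, $\widehat w^R_a=\{R-\widehat\theta_R(S,1-a)\}/\{\widehat\theta_R(S,a)-\widehat\theta_R(S,1-a)\}$.

## 3 Likelihood with Unobserved Action

Replacing $R$ by a Bernoulli variable with mean $R$ preserves $\theta_R$, the conditional independence, and every policy value. This device is familiar from bandits (Agrawal and Goyal, 2012). It removes the need to model a reward density.

Fix a state $s$ and suppress it. Let $\mathcal X$ be the set of next states reachable from $s$. The next state, binary reward and record form a triple $o=(x,y,z)\in\mathcal X\times\{0,1\}^2$. A parameter $\vartheta=(b,q_0,q_1,h_0,h_1,\mu_0,\mu_1)$ ranges over the closed product of probability simplices $\Theta$, and defines

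$$
p_\vartheta(x,y,z)=\sum_{a}b_a\,q_a(x)\,h_a(y)\,\mu_a(z).
$$

The true table is $p=p_{\vartheta^*}$, where $h_a^*(1)=\theta_R(s,a)$. The *mirror* of a parameter is obtained by exchanging the action labels.

**Assumption 3.1.** At every state $s$:

- (i) (Overlap) $0<b^*(1\mid s)<1$.
- (ii) (Relevance) $q^*(\cdot\mid s,0)\ne q^*(\cdot\mid s,1)$ and $\theta_R(s,0)\ne\theta_R(s,1)$.
- (iii) (Surrogate) $\theta_{\widetilde A}(s,0)<\theta_{\widetilde A}(s,1)$.
- (iv) (Positivity) $p>0$ on $\mathcal X\times\{0,1\}^2$.

Conditions (i)–(iii) are already needed by LURE. Condition (iv) holds whenever $\theta_R$ and $\theta_{\widetilde A}$ lie in $(0,1)$, so it can be enforced by flipping $y$ and $z$ independently with a known small probability. The transition kernel may have zeros.

Let $\ell(\vartheta)=\sum_op(o)\log p_\vartheta(o)$. We call $\vartheta$ *stationary* if $\ell(\vartheta)>-\infty$ and $\nabla\ell(\vartheta)^\top(\vartheta'-\vartheta)\le0$ for all $\vartheta'\in\Theta$. This includes local maxima on the boundary. Let $p^\otimes$ be the product of the three marginals of $p$. Then $\ell^\otimes=\sum_o p(o)\log p^\otimes(o)$ is the largest log-likelihood attained by a product table.

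**Theorem 1 (Stationary points).** *Under Assumption 3.1, if $\vartheta\in\Theta$ is stationary and $p_\vartheta\ne p^\otimes$, then $\vartheta$ is $\vartheta^*$ or its mirror.*

The boundary is an essential part of this statement. The *naive fit*, which sets $\mu_a(a)=1$ and treats $\widetilde A$ as $A$, lies there and is always a fixed point of EM. By Theorem 1, it admits a direction of strict ascent unless the record really is exact.

## 4 Estimation Procedure

***Reward splitting.*** No randomization is needed in practice. Each transition from $s$ contributes weight $R$ to the cell $(S',1,\widetilde A)$ and weight $1-R$ to the cell $(S',0,\widetilde A)$. Normalizing gives a table $\widehat p$, from which $\widehat\ell$ and $\widehat\ell^\otimes$ are defined as above.

> **Algorithm 1 (latent-action reweighting at one state).** Choose positive weights $\eta^{(0)}(o;a)$ that sum to one over $a$. For $k=1,2,\ldots$, repeat:
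>
> **M-step.** Under the joint law $\widehat p(o)\eta^{(k-1)}(o;a)$, let $b^{(k)}$ be the law of $a$, and let $q_a^{(k)},h_a^{(k)},\mu_a^{(k)}$ be the laws of $x,y,z$ given $a$. Call the result $\vartheta^{(k)}$.
>
> **E-step.** Set $\eta^{(k)}(o;a)=b^{(k)}_aq^{(k)}_a(x)h^{(k)}_a(y)\mu^{(k)}_a(z)/p_{\vartheta^{(k)}}(o)$.

This is Algorithm 2 of Bian et al. (2026) with unrestricted function classes, applied to the split data. When rewards are binary, splitting changes nothing. The *population* algorithm uses $p$ in place of $\widehat p$.

***Initialization.*** For any fixed $\varepsilon\in(0,1/2)$, the *record start* sets $\eta^{(0)}(o;a)=1-\varepsilon$ if $z=a$, and $\eta^{(0)}(o;a)=\varepsilon$ otherwise.

***Label alignment.*** Bian et al. align labels by one swap common to all states. With unrestricted classes, however, the states are fitted separately. Independent label-symmetric random starts therefore give a common orientation with probability at most $2^{1-|\mathcal S|}$. We show that the record start needs no alignment at all.

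***Remaining nuisance functions.*** We take $\widehat\theta_R,\widehat\theta_{\widetilde A},\widehat\theta_{S'}$ and $\widehat Q^\pi$ from the fitted MDP. We obtain $\widehat\omega(s,a)$ by dividing its discounted visitation law by the product of $\widehat b(a\mid s)$ and the empirical frequency of $s$.

## 5 Theory

We begin with the population algorithm.

**Theorem 2 (Global convergence).** *Under Assumption 3.1, the following hold at every state.*

*(i) From any positive initial weights, the population iterates converge to $\vartheta^*$ or its mirror if and only if $\ell(\vartheta^{(k)})>\ell^\otimes$ for some $k$.*

*(ii) From the record start, this inequality holds at $k=1$, and the limit is $\vartheta^*$.*

Part (i) characterizes the successful runs by a criterion that depends only on the observed table. Part (ii) is not a local statement. The record may be barely better than a coin flip, and the first iterate may be far from $\vartheta^*$.

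We next turn to the sample algorithm.

**Theorem 3 (Finite samples).** *Let Assumption 3.1 hold, and fix $\varepsilon\in(0,1/2)$ and $\beta>0$. There is a constant $C$, not depending on $N$, such that with probability at least $1-Ce^{-N/C}$ the following hold at every state.*

*(i) The function $\widehat\ell$ has exactly two maximizers, $\widehat\vartheta$ and its mirror, with $\|\widehat\vartheta-\vartheta^*\|\le C\|\widehat p-p\|$. It has no other stationary point with $\widehat\ell\ge\widehat\ell^\otimes+\beta$.*

*(ii) From the record start, Algorithm 1 converges to $\widehat\vartheta$.*

*(iii) If $\vartheta^*$ has no zero entry, then this run satisfies $\|\vartheta^{(k)}-\widehat\vartheta\|\le Ce^{-k/C}$ for all $k$.*

**Corollary 1 (Nuisance rates).** *Under Assumption 3.1, the estimates of $\theta_R,\theta_{\widetilde A},\theta_{S'},Q^\pi$ and $\omega$ obtained from the record start all have error $O_p(n^{-1/2})$. If $\vartheta^*$ has no zero entry at any state, $O(\log n)$ iterations suffice.*

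Theorem 4 of Bian et al. (2026) gives asymptotic normality of cross-fitted LURE under their identification and regularity assumptions, provided that the nuisance errors are $O_p(n^{-\alpha})$ for some $\alpha>1/4$. Applied to each training fold, Corollary 1 proves this rate hypothesis with $\alpha=1/2$.

## 6 Failure with Three Actions

Bian et al. (2026) extend LURE to categorical actions. Their conditions hold if each action is its own most likely record and, for each of $\widetilde A,R,S'$, the matrix of conditional probabilities given $A$ is square and nonsingular.

For three actions, run Algorithm 1 with $y$ equal to the observed reward. The record start puts weight $1-2\varepsilon$ on the recorded action and $\varepsilon$ on each other action.

**Theorem 4 (Three actions).** *For every $\tau\in(0,1/10]$, there is an MDP with three states, three actions and three reward values that satisfies these conditions, has strictly positive laws, and misrecords each action with probability at most $2\tau$, such that the following hold for all sufficiently small fixed $\varepsilon>0$.*

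*(i) With probability tending to one, the algorithm converges from the record start to the naive fit at every state.*

*(ii) For a constant target policy, the asymptotic bias of the fitted value exceeds $0.4/(1-\gamma)$ in magnitude, and LURE built from this fit is inconsistent.*

The mechanism is Simpson's paradox. The reward and next state move together across recorded actions, but in opposite directions within each one. With two actions this cannot happen, since both associations have the sign of the product of the two action effects. In the example, the correction (1) removes most of the bias, but not all of it.

## 7 Discussion

For two hidden actions, the qualitative conditions behind LURE also make its nonconvex fitting step succeed. For three actions they do not, and a moment-based start such as that of Zhang et al. (2016) is a natural remedy. Theorems 1 and 2 use only the $m\times2\times2$ structure. They therefore also cover the model of Zhou and Tchetgen Tchetgen (2024) with a categorical outcome and discrete covariates.

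Our results have three limitations. The state space is finite, and the function classes are unrestricted. The constants in Theorem 3 come from compactness and are not explicit. Finally, the proof uses the binary reward. Splitting preserves the policy value but may discard information, and we have not determined whether Theorem 1 holds when a many-valued reward distribution is fitted directly.

## Appendix A. Auxiliary Results and Proofs

### A.1 Lemmas

Write $o=(o_1,o_2,o_3)$ and $(f_{1,a},f_{2,a},f_{3,a})=(q_a,h_a,\mu_a)$, and let $p^{(j)}$ be the $j$th marginal of $p$. Put $c=b_1$ and $\bar u=b_1^*$. Let $e_j(o_j)$ and $u_j(o_j)$ be the probabilities of action $1$ given $o_j$ under $\vartheta$ and $\vartheta^*$, respectively. Each $u_j$ is nonconstant by Assumption 3.1. The constant $C$ may change between occurrences.

Define

$$
\Lambda_{j,a}(o_j)=\sum_{o_{-j}}\frac{p(o)}{p_\vartheta(o)}\prod_{i\ne j}f_{i,a}(o_i),\qquad \Lambda_a=\sum_{o_j}f_{j,a}(o_j)\Lambda_{j,a}(o_j).
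$$

The second quantity does not depend on $j$, and $\sum_ab_a\Lambda_a=1$. The partial derivatives of $\ell$ in $b_a$ and $f_{j,a}(o_j)$ are $\Lambda_a$ and $b_a\Lambda_{j,a}(o_j)$. One EM iteration is

$$
b_a^+=b_a\Lambda_a,\qquad f_{j,a}^+=f_{j,a}\Lambda_{j,a}/\Lambda_a.\tag{2}
$$

When $0<c<1$, stationarity is equivalent to

$$
\Lambda_{j,a}(o_j)\le1\ \text{ for all }j,a,o_j.\tag{3}
$$

Equality then holds wherever $f_{j,a}(o_j)>0$. Since $p^{(j)}=\sum_ab_af_{j,a}\Lambda_{j,a}$, the tables $p_\vartheta$ and $p$ then have the same one-way marginals. If instead $b_a=1$, stationarity gives $f_{j,a}=p^{(j)}$, and hence $p_\vartheta=p^\otimes$.

For a fixed coordinate $j$, let $P_a$ and $F_a$ be the true and fitted laws of the other two coordinates given action $a$. Extend this notation by

$$
P_u=(1-u)P_0+uP_1,\qquad F_e=(1-e)F_0+eF_1.
$$

Given $o_j$, the other coordinates have true law $P_{u_j(o_j)}$ and fitted law $F_{e_j(o_j)}$. Call a function of some coordinates *ordered* if it is a coordinatewise nondecreasing function of their posteriors $u_i(o_i)$.

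**Lemma 1.** *If $\psi$ is an ordered function of the coordinates other than $j$, then $E_{P_1}\psi\ge E_{P_0}\psi$. The inequality is strict unless $\psi$ is constant.*

*Proof.* Move both factors linearly from $f^*_{i,0}$ to $f^*_{i,1}$. In the interior of this path they have full support, and

$$
f^*_{i,1}-f^*_{i,0}=p^{(i)}(u_i-\bar u)/\{\bar u(1-\bar u)\}.
$$

The derivative of the mean of $\psi$ is therefore a positive combination of the covariances between $u_i$ and the one-coordinate sections of $\psi$. Each covariance is nonnegative, and is positive if the section is nonconstant. ∎

**Lemma 2.** *Let $\vartheta$ be stationary with $p_\vartheta\ne p^\otimes$. For each $j$ and each $u\in I_j=[\min u_j,\max u_j]$, the function $e\mapsto E_{P_u}\log F_e$ has a unique maximizer $\phi_j(u)\in[0,1]$, and $e_j=\phi_j(u_j)$. After possibly replacing $\vartheta$ by its mirror, every $e_j$ is nonconstant, and every $\phi_j$ is continuous, is nondecreasing, and takes each value in $(0,1)$ at most once.*

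*Proof.* We have $0<c<1$, and the marginals match. At least two of the $e_j$ are nonconstant, since otherwise $p_\vartheta=p^\otimes$. Hence $F_0\ne F_1$ for every $j$. Also $F_c>0$, and $P_u>0$ on $I_j$, so the objective is strictly concave. Its optimality conditions are $E_{P_u}[F_a/F_e]\le1$ for $a=0,1$. At $(u,e)=(u_j,e_j)$ these are exactly (3), so $e_j=\phi_j(u_j)$.

For $e\in(0,1)$, put $\psi_e=(F_1-F_0)/F_e$. Then

$$
\operatorname{sign}\{\phi_j(u)-e\}=\operatorname{sign}E_{P_u}\psi_e,\tag{4}
$$

and the expectation is affine in $u$. The sets $\{\phi_j>e\}$ and $\{\phi_j<e\}$ are thus relatively open and convex. Openness gives continuity. Convexity shows that $\phi_j(u')$ lies between $\phi_j(u)$ and $\phi_j(u'')$ whenever $u<u'<u''$, so $\phi_j$ is monotone.

Give coordinate $j$ the sign $0$ if $e_j$ is constant. Otherwise give it the sign $+$ or $-$, according to the direction of $\phi_j$. We claim that if the other two signs are $(+,+)$ or $(+,0)$, then coordinate $j$ has sign $+$.

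Indeed, $F_1/F_0\in[0,\infty]$ is proportional to the product of the odds of the other two $e_i$, so $\psi_e$ is ordered. It is nonconstant, because it is nonzero and has mean zero under $F_e$. By Lemma 1, $E_{P_u}\psi_e$ is strictly increasing in $u$. By (4), $\phi_j$ is nondecreasing and takes each interior value at most once. Since $e_j$ has mean $c\in(0,1)$, it cannot be constant. This proves the claim.

Suppose that one sign is $0$, and relabel so that another is $+$. The claim makes the remaining sign $+$, and then contradicts the zero. So all three signs are nonzero. Two of them agree, and we relabel to make these $+$. Applying the claim to the third coordinate, and then to the other two, completes the proof. ∎

The next lemma uses the Łojasiewicz argument of Absil et al. (2005). Square-root coordinates allow it to be applied at the boundary.

**Lemma 3.** *Let $p$ be any positive table, not necessarily in the model. If an EM run with positive initial weights satisfies $\ell(\vartheta^{(k)})>\ell^\otimes$ for some $k$, then it converges to a stationary point with $\ell>\ell^\otimes$.*

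*Proof.* Let $\xi=\sqrt\vartheta$ entrywise. Jensen's inequality gives

$$
\ell(\vartheta^+)-\ell(\vartheta)\ge\mathrm{KL}(b^+\|b)+\sum_{a,j}b_a^+\mathrm{KL}(f^+_{j,a}\|f_{j,a})\ge\min_ab_a^+\,\|\xi^+-\xi\|^2.\tag{5}
$$

The iterates thus remain in the compact set $\{\ell\ge\ell(\vartheta^{(k)})\}$. On this set $p_\vartheta$ is bounded below. So are $b_0$ and $b_1$, because the set contains no product table. All the $\Lambda$'s are therefore bounded above and away from zero.

Let $L(\xi)$ be $\ell$ evaluated after squaring $\xi$ and normalizing each probability vector. This function is analytic near the square root of that compact set. If $m_i$ is the multiplier of coordinate $i$ in (2), then $\xi_i^+-\xi_i=\xi_i(\sqrt{m_i}-1)$. Moreover, $\partial_iL$ equals $2\xi_i(m_i-1)$ for a coordinate of $b$, and $2b_a^+\xi_i(m_i-1)$ for a coordinate of $f_{j,a}$. Hence

$$
\|\nabla L(\xi)\|\le C\|\xi^+-\xi\|.\tag{6}
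$$

Let $\bar\xi$ be a cluster point, and put $g_k=L(\bar\xi)-L(\xi^{(k)})\downarrow0$. If some $g_k=0$, the sequence is eventually constant by (5). Otherwise we use the Łojasiewicz inequality: for some $\alpha\in(0,1)$, $|L-L(\bar\xi)|^\alpha\le C\|\nabla L\|$ near $\bar\xi$. While $\xi^{(k)}$ is in this neighborhood, (5) and (6) give

$$
g_k^{1-\alpha}-g_{k+1}^{1-\alpha}\ge(1-\alpha)g_k^{-\alpha}(g_k-g_{k+1})\ge C^{-1}\|\xi^{(k+1)}-\xi^{(k)}\|.
$$

Summing from an iterate sufficiently close to $\bar\xi$ shows that the sequence never leaves the neighborhood and has finite length. So it converges.

Every coordinate of every iterate is positive and at most one. No multiplier in (2) can therefore have a limit above one. At the limit, $\Lambda_{j,a}\le\Lambda_a\le1$, which is (3). ∎

### A.2 Proof of Theorem 1

Orient $\vartheta$ as in Lemma 2, and take $j=1$, $I=I_1$ and $\phi=\phi_1$. Thus $P_u$ and $F_e$ are $2\times2$ tables in $(y,z)$. Products and quotients of tables are entrywise, and $\langle\cdot,\cdot\rangle$ is the standard inner product.

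**Step 1: Coordinates.** Since $h_0\ne h_1$ and $\mu_0\ne\mu_1$, there are functions $Y(y)$ and $Z(z)$ with $E_{F_a}Y=E_{F_a}Z=a$. Let $\sigma_a$ and $\tau_a$ be their variances under $F_a$. Put $Y_1=Y$ and $Y_0=1-Y$, and likewise for $Z$. The tables $F_{aa'}=h_a\otimes\mu_{a'}$ form a basis, with dual basis $Y_aZ_{a'}$, and $F_{aa}=F_a$.

By Lemma 2, $Y$ and $Z$ are ordered and nonconstant. The affine functions $\bar y(u)=E_{P_u}Y$ and $\bar z(u)=E_{P_u}Z$ therefore have positive slopes $\bar y'$ and $\bar z'$. Matching of the marginals, and independence under $P_0$ and $P_1$, give

$$
\bar y(\bar u)=\bar z(\bar u)=c,\qquad \operatorname{Cov}_{P_u}(Y,Z)=u(1-u)\bar y'\bar z'.\tag{7}
$$

For $u\in I$ and $e=\phi(u)$, define

$$
D_u=P_u/F_e-1=\sum_{a,a'}d_{aa'}(u)Y_aZ_{a'},\qquad d_{aa'}(u)=\langle D_u,F_{aa'}\rangle.
$$

These are continuous in $u$, since $F_{\phi(u)}>0$. The optimality conditions for $\phi(u)$ read

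$$
d_{00}\le0,\qquad d_{11}\le0,\qquad(1-e)d_{00}=e\,d_{11}=0.\tag{8}
$$

Let $\mathbb E$ average over $x\sim p^{(1)}$, with $u=u_1(x)$ and $e=\phi(u)$. Put $G_1=\mathbb E[eD_u]$ and $G_0=\mathbb E[(1-e)D_u]$. Then $\sum_z\mu_a(z)G_a(y,z)=b_a\{\Lambda_{2,a}(y)-1\}$, and similarly with $y$ and $z$ exchanged. By (3), the table $F_aG_a$ has zero row and column sums. Also, for all probability vectors $h$ and $\mu$,

$$
\langle G_a,h\otimes\mu_a\rangle\le0,\qquad\langle G_a,h_a\otimes\mu\rangle\le0,\qquad\text{with equalities if }F_a>0.\tag{9}
$$

**Step 2: The reward–record margin.** Every $2\times2$ table with zero row and column sums is a multiple of $\mathcal E=(h_1-h_0)\otimes(\mu_1-\mu_0)$. Write $F_aG_a=-\delta_a\mathcal E$.

If $F_1>0$, then (9) and (8) give $G_1=\mathbb E[d_{00}]\,Y_0Z_0$. Pairing $F_1G_1$ with $Y_0Z_0$ yields $\delta_1=-\sigma_1\tau_1\mathbb E[d_{00}]$. If $F_1$ has a zero entry, both sides of this formula vanish, because $\mathcal E$ has no zero entry. The same reasoning applies to $\delta_0$. Averaging $P_u-F_e=F_eD_u$ now gives

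$$
P_{\bar u}=F_c-\delta\mathcal E,\qquad\delta=-\sigma_1\tau_1\mathbb E[d_{00}]-\sigma_0\tau_0\mathbb E[d_{11}]\ge0.\tag{10}
$$

**Step 3: The case where $d_{00}=d_{11}=0$ at every $x$.** Here $P_{\bar u}=F_c$, so $\phi(\bar u)=c$. At every $x$, the table $D_u$ is orthogonal to $F_0$, $F_1$ and $P_{\bar u}$. The same holds for $G_0$ and $G_1$. Thus

$$
\chi^2(u):=\sum_{y,z}\frac{(P_u-F_e)^2}{F_e}=\langle D_u,P_u\rangle=(u-\bar u)\langle D_u,P_1-P_0\rangle.
$$

Since $\mathbb E[(e-c)D_u]=(1-c)G_1-cG_0$, it follows that

$$
\mathbb E\Big[\frac{e-c}{u-\bar u}\,\chi^2(u);\ e\ne c\Big]=\frac{1-c}{1-\bar u}\langle G_1,P_1\rangle+\frac c{\bar u}\langle G_0,P_0\rangle.\tag{11}
$$

The weights $(e-c)/(u-\bar u)$ are positive by monotonicity of $\phi$. Comparing coefficients of $F_{10}$ and $F_{01}$ shows that, modulo the span of $F_0$ and $F_1$,

$$
\begin{aligned}
P_1&\equiv\bar y(1)\,h_1\otimes\mu_1^*+\bar z(1)\,h_1^*\otimes\mu_1,\\
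P_0&\equiv\{1-\bar y(0)\}\,h_0\otimes\mu_0^*+\{1-\bar z(0)\}\,h_0^*\otimes\mu_0.
\end{aligned}
$$

All four coefficients are positive by (7). By (9), the right side of (11) is nonpositive.

Some $x$ has $e\ne c$, and for this $x$ we conclude that $P_u=F_e$. Together with $P_{\bar u}=F_c$, this shows that the lines $\{P_u:u\in\mathbb R\}$ and $\{F_e:e\in\mathbb R\}$ coincide. By (7), the only product tables on this line are $P_0$ and $P_1$. As $\bar y$ is increasing, $F_a=P_a$ for both $a$. Then $\phi(u)=u$, so $b_aq_a=b_a^*q_a^*$ and $\vartheta=\vartheta^*$.

**Step 4: Signs in the remaining case.** We show that the remaining case is impossible. The facts above are unchanged if we exchange the labels of both the true and fitted actions, or exchange $y$ with $z$. We may therefore assume that $d_{00}<0$ at some $x$, and that $\bar y'\ge\bar z'$.

At this $x$ we have $e=1$ by (8). Hence $F_1>0$, so $\sigma_1,\tau_1>0$ and $\delta>0$. Define the affine functions

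$$
\nu(u)=E_{P_u}[Y_0Z_1],\qquad\Delta(u)=\bar y(u)-\bar z(u)=(\bar y'-\bar z')(u-\bar u).
$$

By (10), $\nu(\bar u)=\delta>0$. By (7), $\nu\le(1-\bar y)\bar z$ on $I$. We examine the sign of $d_{01}$ in three ranges.

*(a) $\phi(u)=1$.* Expanding $D_u$ in the $F_1$-orthogonal basis $1,Y_0,Z_0,Y_0Z_0$ gives

$$
d_{01}=\frac{1-\bar y}{\sigma_1},\qquad d_{00}=\frac{1-\bar y}{\sigma_1}+\frac{1-\bar z}{\tau_1}+\frac{(1-\bar y)(1-\bar z)+\operatorname{Cov}_{P_u}(Y,Z)}{\sigma_1\tau_1}.
$$

Since $d_{00}\le0$, we must have $\max(\bar y,\bar z)\ge1$. Hence $u>\bar u$, so $\bar y\ge\bar z>0$ and $\bar y\ge1$. Therefore $d_{01}(u)\le0$ and $\nu(u)\le0$.

Such a $u$ exists. It follows that $\nu$ is strictly decreasing, with a root $u^\circ\in I$ exceeding $\bar u$, and that $\phi<1$ to the left of $u^\circ$.

*(b) $\phi(u)=0$.* Then $F_0>0$. The corresponding expansion gives $d_{01}=\bar z/\tau_0$, and $d_{11}\le0$ forces $\min(\bar y,\bar z)\le0$. Hence $u<\bar u$. Now $0<\nu\le(1-\bar y)\bar z$ and $\bar y<1$, so $\bar z>0$ and $d_{01}(u)>0$.

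*(c) $e=\phi(u)\in(0,1)$.* By (8), $P_u=F_e(1+d_{10}Y_1Z_0+d_{01}Y_0Z_1)$. Introduce the positive numbers

$$
\alpha=e\tau_1+(1-e)\sigma_0,\quad\alpha'=e\sigma_1+(1-e)\tau_0,\quad\kappa=e\sigma_1\tau_1+(1-e)\sigma_0\tau_0.
$$

Under $F_e$, the variables $Y_1Z_0$ and $Y_0Z_1$ have mean zero, variances $\alpha+\kappa$ and $\alpha'+\kappa$, and covariance $\kappa$. Their difference is $Y-Z$. Consequently

$$
\nu=\kappa d_{10}+(\alpha'+\kappa)d_{01},\qquad\Delta=\alpha d_{10}-\alpha'd_{01},\tag{12}
$$

and so

$$
(\alpha\alpha'+\alpha\kappa+\alpha'\kappa)\,d_{01}=\alpha\nu-\kappa\Delta.\tag{13}
$$

Combining (a)–(c), we find that $d_{01}>0$ for $u\le\bar u$ and $d_{01}\le0$ for $u\ge u^\circ$. The whole interval $[\bar u,u^\circ)$ falls under (c).

**Step 5: Single crossing.** We claim that for some $u_*\in[\bar u,u^\circ]$, $d_{01}\ge0$ to the left of $u_*$ and $d_{01}\le0$ to its right.

If $\Delta\equiv0$, then (13) allows $u_*=u^\circ$. Otherwise, (13) and continuity give $d_{01}(u^\circ)<0<d_{01}(\bar u)$. Failure of the claim would then force three zeros in $(\bar u,u^\circ)$. It suffices to show that there are at most two.

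At such a zero, put $B_1=e\tau_1d_{10}$ and $B_0=(1-e)\sigma_0d_{10}$. Equation (12), together with the mean of $Z$ under $P_u=F_e(1+d_{10}Y_1Z_0)$, gives

$$
(\tau_0-\sigma_1)B_1=\tau_0\Delta-\nu,\qquad B_0=\Delta-B_1,\qquad e=\bar z+B_1.\tag{14}
$$

The definitions of $B_0$ and $B_1$ also give

$$
\sigma_0(1-e)B_1-\tau_1eB_0=0.\tag{15}
$$

The affine function $\tau_0\Delta-\nu$ is strictly increasing and negative at $\bar u$, so it has one root $v>\bar u$. If $\tau_0=\sigma_1$, then $v$ is the only possible zero. Otherwise, (14) expresses $B_1$, $B_0$ and $e$ as fixed affine functions of $u$. The left side of (15) becomes a polynomial of degree at most two. Its value at $v$ is $-\tau_1\bar z(v)\Delta(v)\ne0$, so it has at most two roots. This proves the claim.

We finish with a standard sign-change argument (Karlin, 1968). Let $e_*=\phi(u_*)$, which is positive by (b). Then $(e_*-e)d_{01}\ge0$ at every $x$. At an $x$ minimizing $u_1$, we have $u<\bar u$, $d_{01}>0$ and $e<c<1$. Moreover $e<e_*$ there, since $\phi$ takes no interior value twice. Hence

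$$
0<\mathbb E[(e_*-e)d_{01}]=e_*\langle G_0,F_{01}\rangle-(1-e_*)\langle G_1,F_{01}\rangle.
$$

By (9), the first inner product is nonpositive, and the second vanishes because $F_1>0$. This is a contradiction. ∎

### A.3 Proof of Theorem 2

(i) If some iterate exceeds $\ell^\otimes$, then Lemma 3 and Theorem 1 identify the limit. Conversely, $y$ and $z$ are correlated under $p$, so $\ell(\vartheta^*)>\ell^\otimes$. Any run converging to $\vartheta^*$ or its mirror therefore exceeds $\ell^\otimes$ eventually.

(ii) Draw $O\sim p$ and then $W\sim\eta^{(0)}(O;\cdot)$. Writing $\mathcal I$ for mutual information, Jensen's inequality gives

$$
\ell(\vartheta^{(1)})\ge E\log\frac{b^{(1)}_W\prod_jf^{(1)}_{j,W}(O_j)}{\eta^{(0)}(O;W)}=\ell^\otimes+\sum_{j=1}^3\mathcal I(W;O_j)-\mathcal I(W;O).
$$

For the record start, $\mathcal I(W;O)=\mathcal I(W;O_3)$. Also $\mathcal I(W;O_2)>0$, because $\operatorname{Cov}(W,O_2)=(1-2\varepsilon)\operatorname{Cov}(O_3,O_2)\ne0$. So the run converges to $\vartheta^*$ or its mirror.

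To exclude the mirror, we show that $\eta^{(k)}(\cdot\,;1)$ is ordered for every $k$. Zhang et al. (2019) use a related invariance near one-cluster regions. The property holds at $k=0$ by Assumption 3.1(iii). If it holds at $k$, then

$$
e_j^{(k+1)}(o_j)=E_{P_{u_j(o_j)}}\,\eta^{(k)}(o_j,\cdot\,;1)
$$

is ordered by Lemma 1. The odds of $\eta^{(k+1)}(\cdot\,;1)$ are proportional to the product of the odds of the three $e_j^{(k+1)}$, which completes the induction. In the limit, $e_3$ is ordered. The mirror has $e_3=1-u_3$, which is not. ∎

### A.4 Proof of Theorem 3

Each entry of $\widehat p$ is a ratio of two averages of $N$ independent terms in $[0,T]$. By the Markov property, the ratio of their means is the corresponding entry of $p$. Hoeffding's inequality gives $\|\widehat p-p\|=O_p(N^{-1/2})$, and also $\Pr(\|\widehat p-p\|>r)\le Ce^{-N/C}$ for each fixed $r>0$. Since $\mathcal S$ is finite, it suffices to prove the assertions at one state for all tables $\widehat p$ sufficiently close to $p$. Such tables are positive.

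**Step 1: Local concavity.** Along a direction parallel to $\Theta$, the second derivative of $\ell$ at $\vartheta^*$ is $-\sum_o\dot p(o)^2/p(o)$, where $\dot p$ is the derivative of $p_\vartheta$.

Suppose that $\dot p=0$. At $\vartheta^*$, write $n_a=b_aq_a$, $\dot h_a=s_a(h_1-h_0)$ and $\dot\mu_a=t_a(\mu_1-\mu_0)$. The coefficients of $h_1\otimes\mu_0$ and $h_0\otimes\mu_1$ in $\dot p$ are $s_0n_0-t_1n_1$ and $t_0n_0-s_1n_1$. The vectors $n_0$ and $n_1$ are linearly independent, so all $s_a$ and $t_a$ vanish. Then $\dot n_a=0$, and the direction is zero.

The Hessian is thus negative definite. Let $U$ be the intersection of $\Theta$ with a small closed ball about $\vartheta^*$, disjoint from its mirror $U'$. We can choose $U$ and $\lambda>0$ so that $\widehat\ell$ is $\lambda$-strongly concave on $U$ for all $\widehat p$ near $p$, with $p_\vartheta$, $b_0$ and $b_1$ bounded below there. Then $U$ contains at most one stationary point $\widehat\vartheta$. As $\nabla\ell(\vartheta^*)$ vanishes along $\Theta$, such a point satisfies

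$$
\lambda\|\widehat\vartheta-\vartheta^*\|^2\le\nabla\widehat\ell(\vartheta^*)^\top(\widehat\vartheta-\vartheta^*)\le C\|\widehat p-p\|\,\|\widehat\vartheta-\vartheta^*\|.
$$

**Step 2: No other stationary points.** We may decrease $\beta$ so that $\beta<\ell(\vartheta^*)-\ell^\otimes$. Suppose that, along a sequence $\widehat p\to p$, there are stationary points outside $U\cup U'$ with $\widehat\ell\ge\widehat\ell^\otimes+\beta$. Their fitted tables are bounded below. Any cluster point is therefore stationary for $\ell$ and has $\ell\ge\ell^\otimes+\beta$. It differs from $\vartheta^*$ and its mirror, contradicting Theorem 1.

For $\widehat p$ near $p$, the maximizers of $\widehat\ell$ are stationary and satisfy $\widehat\ell\ge\widehat\ell^\otimes+\beta$. Step 1 and mirror symmetry now prove (i).

**Step 3: The record start.** The bounds (5) and (6) hold uniformly on $U$ for $\widehat p$ near $p$. For small $\beta'>0$, compactness gives $\{\ell\ge\ell(\vartheta^*)-2\beta'\}\subset U\cup U'$. For $\widehat p$ near $p$, the set $\mathcal L=\{\widehat\ell>\ell(\vartheta^*)-\beta'\}$ then lies in $U\cup U'$, and $\widehat\ell^\otimes<\widehat\ell\le\ell(\vartheta^*)+\beta'$ on it.

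By (5), a step from $\mathcal L\cap U$ stays in $\mathcal L$ and has length at most $C\sqrt{\beta'}$. We choose $\beta'$ so that this is less than the distance from $U$ to $U'$. Then $\mathcal L\cap U$ is invariant.

By Theorem 2, some population iterate, say the $k_0$th, lies strictly inside the ball and has $\ell>\ell(\vartheta^*)-\beta'$. The $k_0$th iterate is continuous in the table, so the sample iterate lies in $\mathcal L\cap U$. Lemma 3 gives convergence to a stationary point in $U$, which proves (ii).

**Step 4: The rate.** If $\vartheta^*$ has no zero entry, choose $U$ so that all entries are bounded below on it. Put $g_k=\widehat\ell(\widehat\vartheta)-\widehat\ell(\vartheta^{(k)})$, and take gradients along $\Theta$. For $k\ge k_0$, strong concavity, (6) and (5) give

$$
\tfrac\lambda2\|\vartheta^{(k)}-\widehat\vartheta\|^2\le g_k\le\tfrac1{2\lambda}\|\nabla\widehat\ell(\vartheta^{(k)})\|^2\le C(g_k-g_{k+1}).
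$$

Thus $g_k$ decays geometrically, which proves (iii). ∎

### A.5 Proof of Corollary 1

Theorem 3 gives $\widehat\vartheta-\vartheta^*=O_p(n^{-1/2})$ at every state. In the interior case, the same holds for the iterate after $O(\log n)$ steps. The empirical state frequencies converge at this rate too.

The three conditional means are linear in the parameters. The function $Q^\pi$ and the discounted visitation law are Lipschitz in them, because $\|(\mathrm{Id}-\gamma K)^{-1}\|_\infty\le(1-\gamma)^{-1}$ for every stochastic matrix $K$. Finally, the denominator of $\widehat\omega$ has a positive limit. ∎

### A.6 Proof of Theorem 4

**Step 1: Construction.** The actions are $1,2,3$, the states are $0,1,2$, and the initial distribution is uniform. No law depends on the current state. Take

$$
b^*=(\tau^3,\tau^3,1-2\tau^3),\qquad M=\big(\mu_a^*(z)\big)_{z,a}=\begin{pmatrix}1-2\tau&\tau&\tau^3\\ \tau&1-2\tau&\tau\\ \tau&\tau&1-\tau-\tau^3\end{pmatrix}.
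$$

Let $\zeta>0$ be small. Given $A=a$, generate $S'$ and $R$ independently as follows.

- $S'=2$ with probability $\zeta a$. Otherwise $S'$ is Bernoulli with mean $\frac14+\frac12\mathbb 1(a=1)$.
- $R=\frac12$ with probability $\zeta a$. Otherwise $R$ is Bernoulli with mean $\frac14+\frac12\mathbb 1(a=2)$.

The matrix $M$ is strictly diagonally dominant. For each of $S'$ and $R$, two of the conditional laws are distinct points on a line through a vertex of the simplex, and the third is off that line. So all three matrices are nonsingular.

The probabilities $r_z=\Pr(\widetilde A=z)$ satisfy $r_1\le2\tau^3$, $\tau\le r_2\le2\tau$ and $r_3\ge\frac12$. Put $\Pi_{za}=\Pr(A=a\mid\widetilde A=z)=b_a^*M_{za}/r_z$. Then:

| | $z=1$ | $z=2$ | $z=3$ |
|---|---|---|---|
| $\Pi_{z1}/\tau^3$ | at least $0.4/\tau^3$ | in $[0.5,\,1]$ | at most $0.2$ |
| $\Pi_{z2}/\tau^3$ | at least $0.5/\tau^2$ | in $[0.4/\tau,\,1/\tau]$ | at most $0.2$ |

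Both $\Pi_{z1}$ and $\Pi_{z2}$ are therefore strictly decreasing in $z$.

**Step 2: The naive fit attracts.** Write $p_z$ for the law given $\widetilde A=z$, and use the same subscript for its moments. At the population naive fit, $\Lambda_a=1$, and the multiplier of $\mu_a(z)$ in (2) is

$$
\Lambda_{3,a}(z)=\sum_{x,y}p_z(x,y)\frac{p_a(x)}{p_z(x)}\frac{p_a(y)}{p_z(y)}.
$$

The ratios stay bounded as $\zeta\downarrow0$, so this converges to its value at $\zeta=0$. There $S'$ and $R$ are binary, and that value is

$$
1+\frac{\operatorname{Cov}_z(S',R)\,(E_aS'-E_zS')(E_aR-E_zR)}{\operatorname{Var}_zS'\,\operatorname{Var}_zR}=1-\frac{\Pi_{z1}\Pi_{z2}(\Pi_{a1}-\Pi_{z1})(\Pi_{a2}-\Pi_{z2})}{16\operatorname{Var}_zS'\,\operatorname{Var}_zR}.
$$

By Step 1, this is less than one whenever $z\ne a$. The same holds for small $\zeta>0$.

Let $\iota(\vartheta)=\max_{z\ne a}\mu_a(z)$, and let $\widehat\vartheta^{\rm nv}$ be the naive fit to $\widehat p$. There are $\varrho<1$ and a neighborhood of the population naive fit on which, for all $\widehat p$ near $p$,

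$$
\iota(\vartheta^+)\le\varrho\,\iota(\vartheta),\qquad\|\vartheta^+-\widehat\vartheta^{\rm nv}\|\le C\iota(\vartheta).
$$

The first bound follows from continuity of the multipliers. The second follows from $|\eta(o;a)-\mathbb 1(z=a)|\le C\iota(\vartheta)$. The first iterate from the record start is within $C\varepsilon$ of $\widehat\vartheta^{\rm nv}$. For small $\varepsilon$, induction keeps all iterates in the neighborhood and gives convergence to $\widehat\vartheta^{\rm nv}$. This proves (i).

**Step 3: The bias.** Let the target policy always choose action $2$. As $\zeta\downarrow0$, $(1-\gamma)V(\pi)$ tends to $\frac34$. The limiting fitted value, multiplied by $1-\gamma$, is $E[R\mid\widetilde A=2]$. This tends to $\frac14+\frac12\Pi_{22}\le\frac14+\frac12\tau^2$, which proves the first assertion of (ii).

For LURE, the limiting fitted value function is constant, so the second residual in (1) vanishes. The limiting weights satisfy $w_2^{\widetilde A}=\mathbb 1(\widetilde A=2)$ and $E[w_2^{S'}\mid\widetilde A=z]=\mathbb 1(z=2)$. The latter identity gives $E[w_2^{S'}\mid A=a]=(\Pi^{-1})_{a2}$. The limit of $\widehat\omega(S,a)$ vanishes for $a\ne2$ and has mean $1/r_2$ for $a=2$. Therefore $1-\gamma$ times LURE converges in probability to

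$$
E[w_2^{S'}R\mid\widetilde A=2]=\sum_a\Pi_{2a}(\Pi^{-1})_{a2}\,\theta_R(a)=\sum_aM_{2a}(M^{-1})_{a2}\,\theta_R(a).
$$

The coefficients sum to one. As $\zeta\downarrow0$, the difference between this limit and $\theta_R(2)$ thus tends to $\frac12\{M_{22}(M^{-1})_{22}-1\}$.

Let $B$ be $M$ with its second row and column deleted. The Schur complement formula gives

$$
\frac1{(M^{-1})_{22}}=M_{22}-\tau^2\,\frac{2-4\tau-2\tau^3}{\det B}.
$$

Since $\det B>0.7$, the right side lies in $(0,M_{22})$. Hence $M_{22}(M^{-1})_{22}>1$, and the asymptotic bias of LURE is nonzero for every sufficiently small fixed $\zeta>0$. ∎
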